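# Minimax Regret of Online Convex Programming with One Block Update per Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex programming over a product of $N$ sets when the decision may change in only one block per time step. Earlier regret bounds for such methods exceed that of the greedy projection method by a factor of $\sqrt N$ or more. We remove this factor for smooth losses. Let $n$ be the dimension, $D$ the diameter, $G$ a bound on the gradients and $L$ their Lipschitz constant. We give a randomized method that evaluates one full gradient and solves at most one block subproblem per step. Its expected regret over $T$ steps is at most $9GD\sqrt T+\tilde O(GD\sqrt{Nn}+NLD^2)$. With matching lower bounds, this determines the minimax regret for all values of the parameters, up to a logarithmic factor in the additive term. Without smoothness, or without randomization, the factor $\sqrt N$ is unavoidable. For online linear regression, a random rule attains regret $O(\log T)$, whereas every deterministic rule has regret $\Omega(T^{1/3})$.

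**Keywords.** Block coordinate method, Random rule, Deterministic rule, Minimax regret, Online convex optimization.

## 1 Introduction

In online convex programming, a decision maker selects a point $x^t$ of a convex set $\Omega\subseteq\mathbb R^n$ and then receives a convex loss $f^t$. Performance is measured by the regret

$$R(T)=\sum_{t=1}^T f^t(x^t)-\min_{u\in\Omega}\sum_{t=1}^T f^t(u).$$

If $\Omega$ has diameter $D$ and the gradients have norm at most $G$, the greedy projection method of Zinkevich [19] attains the optimal order $GD\sqrt T$. It revises the entire decision at every step. When $\Omega=\Omega_1\times\cdots\times\Omega_N$ has many blocks, one would rather revise a single block, because each revision requires solving a subproblem or reconfiguring part of a system.

Hua, Kadomoto and Yamashita [8] analyzed two block coordinate gradient (BCG) methods for this setting, with complementary strengths.

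- Their cyclic method has an $O(\sqrt T)$ bound in which $N$ does not appear explicitly, but it updates all $N$ blocks at each step.
- Their random method updates one block, but its bound is $O(N\sqrt T)$. Tuning its learning rate gives $O(GD\sqrt{NT})$.

Wang and Banerjee [16] obtained a similar bound for the random rule, Dang and Lan [4] treated stochastic problems, and Lin, Shames and Nešić [12] studied both random and deterministic rules. To our knowledge, $O(GD\sqrt{NT})$ is the best bound available with one block update per step. It looks optimal, because a typical block is $N$ steps out of date, and a delay of $N$ steps costs a factor $\sqrt N$ [18].

We show that one method can nevertheless have both strengths. Suppose that the gradients are $L$-Lipschitz, and put

$$\Lambda=GD\sqrt{Nn}+NLD^2. \tag{1.1}$$

First, we construct a method that changes one block per step and satisfies

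$$E[R(T)]\le 9GD\sqrt T+O\big(\Lambda\log^{5/2}(2n)\big).$$

The number of blocks enters only through a term that does not grow with $T$ (Theorem 4.1).

Second, we prove that the minimax regret with one block update per step is of order

$$\min\{GD\sqrt T+\Lambda,\ GD\sqrt{NT},\ GDT\},$$

up to the logarithmic factor on $\Lambda$. For deterministic methods the first entry disappears, even for linear losses (Theorem 4.3).

Third, we treat exp-concave losses, which include the online linear regression example of [8]. For smooth losses, a random rule keeps the $O(n\log T)$ regret of the unrestricted methods of [7]. The best deterministic regret is of order $T^{1/3}$, up to a logarithmic factor (Theorem 4.4).

The losses are fixed in advance and $T$ is known. As in the problem definition of [8, 19], the loss function is revealed after each decision. Our methods read one full gradient per step, whereas the random method of [8] reads one block of it. Some extra information is necessary: if only one coordinate of each gradient is observed, the square root factor persists even in stochastic optimization [2].

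Several ingredients have precedents. Barrier regularization comes from [1], unbiased sparsification from work such as [17], and the scheduling bound in Lemma 3.2 from [5]. Extrapolation by an inverse probability appears in [3], dyadic time scales in [6], and the use of discounted sums to profit from trends in [10]. Our lower bounds repeat random signs, as in [18]. Lazy methods [9, 15] obey a different restriction: they move rarely, but may move every coordinate at once.

Section 2 describes the methods, and Section 3 lists the assumptions and preliminary facts. Section 4 proves the upper and lower bounds, and Section 5 concludes.

We write $x_i\in\mathbb R^{n_i}$ for block $i$ of $x$, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_H^2=\langle v,Hv\rangle$. The symbols $\sigma_1,\sigma_2,\dots$ denote independent uniform signs. Khintchine's inequality gives $E|\sigma_1+\cdots+\sigma_m|\ge\sqrt{m/2}$.

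## 2 Block coordinate gradient methods with one block update per time step

**Definition 2.1.** *A one-block method selects $x^t\in\Omega$ as a function of $f^1,\dots,f^{t-1}$ and of its own randomness, so that $x^{t+1}$ and $x^t$ always differ in at most one block.*

For the upper bounds we may assume that every $\Omega_i$ has an interior point, by passing to affine hulls and discarding singletons. Let $B_i$ be a $\nu_i$-self-concordant barrier for $\Omega_i$, with minimizer $o_i$ and $B_i(o_i)=0$. Put $B(x)=\sum_iB_i(x_i)$, $o=(o_1,\dots,o_N)$ and $\nu=\sum_i\nu_i$. A barrier with $\nu_i\le n_i$ always exists [11].

Our first method follows a reference sequence $y^t$. It overshoots in one random block, so that the decision is up to date in expectation. Given $\beta,\lambda>0$ and $\gamma\ge0$, let $g^s=\nabla f^s(y^s)$ and let $y^t$ minimize

$$P_t(z)=\frac\beta2\|z-o\|^2+\lambda B(z)+\sum_{s<t}\Big[\langle g^s,z-y^s\rangle+\frac\gamma2\langle g^s,z-y^s\rangle^2\Big]. \tag{2.1}$$

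**Algorithm 1. The extrapolated BCG method (E-BCG).**

**Step 0:** Set $x^1=y^1=o$. For $t=1,\dots,T$, perform Steps 1 and 2.

**Step 1:** Play $x^t$, and compute $g^t$ and $y^{t+1}$.

**Step 2:** Draw $i$ uniformly. Set $x_i^{t+1}=y_i^t+N(y_i^{t+1}-y_i^t)$ and keep the other blocks.

This method recomputes the whole reference point at each step. It also leaves each overshoot in place for about $N$ steps, which leads to an additive term $N^2LD^2$. Our main method avoids both drawbacks.

The main method keeps an *anchor* $y$, which is updated one block at a time. For $S\in\mathbb R^{n_i}$, the block subproblem is

$$V_i(S)=\min_z\Big\{\langle S,z\rangle+\frac1{2\eta}\|z-o_i\|^2+\lambda B_i(z)\Big\}. \tag{2.2}$$

Let $y_i(S)$ be its minimizer, and let $H_i(S)=\big(\eta^{-1}I+\lambda\nabla^2B_i(y_i(S))\big)^{-1}$.

The lag of the anchor is offset by sparse random corrections. For $v\ne0$, draw a block $i$ with probability

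$$p_i=\frac1{2N}+\frac{\|v_i\|^2}{2\|v\|^2},$$

and let $\mathrm{Smp}(v)$ equal $v_i/p_i$ on that block and zero elsewhere. Put $\mathrm{Smp}(0)=0$. We have $p_i\ge1/(2N)$ and $p_i\ge\|v_i\|/(\sqrt N\|v\|)$. Hence, for every block diagonal $H\succeq0$,

$$E\,\mathrm{Smp}(v)=v,\quad E\|\mathrm{Smp}(v)_i\|=\|v_i\|,\quad \|\mathrm{Smp}(v)\|\le\sqrt N\|v\|,\quad E\|\mathrm{Smp}(v)\|_H^2\le2N\|v\|_H^2. \tag{2.3}$$

The corrections are stored in *registers*, whose lifetimes range over dyadic scales. Set

$$\ell=8+4\ln N,\qquad J=\lceil\log_2(\ell N)\rceil,\qquad q_j=2^{-j-1}\quad(0\le j\le J).$$

For $1\le j\le J$, there are $K_j=\lceil2^j/J\rceil$ registers of level $j$, and this level has weight $c_j=4+(J-j+1)/J$. Note that $\sum_{j=1}^JK_jq_j\le1$.

**Algorithm 2. The multiscale BCG method (M-BCG).**

**Step 0:** Set $y=o$ and $S=r_0=\cdots=r_J=0\in\mathbb R^n$. For each block, set $H_i=H_i(0)$ and the *load* $a_i=0$. Give every register the content $0$, and switch it on or off by a fair coin. For $t=1,\dots,T$, perform the following steps.

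**Step 1:** Let $w$ be the sum of the contents of the registers. Put $\hat w_i=w_i$ if $\|w_i\|_{H_i}\le\sqrt\lambda$, and $\hat w_i=0$ otherwise. Play $x^t$, where $x_i^t=y_i-H_i\hat w_i$.

**Step 2:** Compute $g=\nabla f^t(y)$ and add it to $S$. Add $\|g_i\|/(G\sqrt N)+1/N$ to each load $a_i$.

**Step 3 (only for odd $t$):** Select at most one register, each register of level $j$ having probability $q_j$.

- If it is on, switch it off and set its content to $0$.
- If it is off, switch it on and set its content to a fresh copy of $\mathrm{Smp}(2c_jr_{j-1}/K_j)$.

Then replace $r_j$ by $(1-q_j)r_j+g$ for all $j$.

**Step 4 (only for even $t$):** Replace $r_j$ by $r_j+g$ for all $j$. Then *refresh* the first block $i$ of largest load: set $y_i=y_i(S_i)$, $H_i=H_i(S_i)$ and $a_i=0$, and set block $i$ of every $r_j$ and of every register to zero.

The block $x_i^t$ depends only on $(y_i,H_i,w_i)$, and each step alters this triple for at most one $i$. A step takes one gradient, $O(n\log(2N))$ arithmetic operations, and a product with one matrix $H_i$. One subproblem (2.2) is solved, and one $H_i$ is recomputed, at every second step.

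## 3 Basic assumptions

**Assumption 3.1.** *Each $\Omega_i$ is nonempty, compact and convex, and $\Omega$ has diameter at most $D$.*

**Assumption 3.2.** *Each $f^t$ is convex and differentiable. On $\Omega$, its gradient has norm at most $G$ and is $L$-Lipschitz.*

The next assumption is used only in Section 4.3. For $\gamma=0$ it is just convexity. It holds with some $\gamma>0$ for exp-concave losses with bounded gradients [7].

**Assumption 3.3.** *For all $t$ and all $y,u\in\Omega$,*

$$f^t(u)\ge f^t(y)+\langle\nabla f^t(y),u-y\rangle+\frac\gamma2\langle\nabla f^t(y),u-y\rangle^2.$$

We use three standard facts about barriers; see [13, Chapter 4] and [14, Chapter 2]. Part (c) is the usual Newton decrement estimate, applied to $P/\lambda$.

**Lemma 3.1.** *Let $B$ be a $\nu$-self-concordant barrier for a convex body $C$, with minimizer $o$ and $B(o)=0$. Let $y\in\operatorname{int}C$.*

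*(a) If $\|d\|_{\nabla^2B(y)}\le1$, then $y+d\in C$.*

*(b) If $u\in C$ and $0<\varepsilon\le1$, then $B(u+\varepsilon(o-u))\le\nu\ln(1/\varepsilon)$.*

*(c) Let $P$ be a convex quadratic function plus $\lambda B$, with minimizer $y^+$. If $e:=\|\nabla P(y)\|_{\nabla^2P(y)^{-1}}\le\sqrt\lambda/2$, then $P(y)-P(y^+)\le e^2$ and $\|y^+-y\|_{\nabla^2P(y)}\le2e$.*

In Algorithm 2 we have $\lambda\nabla^2B_i(y_i)\preceq H_i^{-1}$, so

$$\|H_i\hat w_i\|^2_{\nabla^2B_i(y_i)}\le\|\hat w_i\|_{H_i}^2/\lambda\le1.$$

By part (a), $x^t\in\Omega$ always. Thus M-BCG is a one-block method.

The refreshes of block $i$ cut $\{1,\dots,T\}$ into intervals, which we call the *runs* of block $i$.

**Lemma 3.2.** *Every run $I$ of block $i$ satisfies $|I|\le\ell N$ and $\sum_{t\in I}\|g_i^t\|\le\ell G\sqrt N$.*

*Proof.* It suffices to show that no load exceeds $\ell$. By the Cauchy–Schwarz inequality, the total load grows by at most $4$ between consecutive executions of Step 4. We claim that after each execution, the average of the $k$ largest loads is at most $4+4\sum_{l=k+1}^N1/l$.

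The claim holds initially, and we argue by induction on time. For $k<N$, the new average is at most the average of the $k+1$ largest loads just before the refresh. That average has grown by at most $4/(k+1)$ since the previous execution. For $k=N$, the new average is at most $(1-1/N)(4+4/N)\le4$.

Taking $k=1$ and adding $4$ gives the bound $\ell$. □

The following lemma will give our deterministic upper bounds.

**Lemma 3.3.** *Let $y^t\in\Omega$ be the decisions of any method. Set $x^1=y^1$, and obtain $x^{t+1}$ from $x^t$ by copying block $i\equiv t\pmod N$ of $y^{t+1}$. Then*

$$\sum_t\big[f^t(x^t)-f^t(y^t)\big]\le GN\sum_t\|y^{t+1}-y^t\|.$$

*Proof.* The vector $y^t-x^t$ is a sum of at most $N$ of the latest increments $y^{s+1}-y^s$, each restricted to some set of blocks. Apply the triangle inequality and the gradient bound. □

## 4 Regret analysis

Assumptions 3.1 and 3.2 are in force throughout this section.

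### 4.1 Regret of the multiscale BCG method

We use the parameters

$$\kappa=(60\ell J)^2N,\qquad \eta=\min\Big\{\frac{D}{G\sqrt{56T+\kappa\nu\ln T}},\ \frac1{2100J^2NL}\Big\},\qquad\lambda=\kappa\eta G^2, \tag{4.1}$$

with $1/0=\infty$. The definitions in Section 2 give

$$3\le J\le3N,\quad \ell\le4J,\quad \sum_jK_j\le\frac{4\ell N}J+J\le19N,\quad c_j\le5,\quad\frac1{K_j}\le Jq_{j-1}. \tag{4.2}$$

A superscript $t$ denotes the value at Step 1 of time step $t$, and $g^t=\nabla f^t(y^t)$. Let $H^t=\operatorname{diag}(H_1^t,\dots,H_N^t)$, so that $H^t\preceq\eta I$. We write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm defined by $H^t$, also on a single block.

Since gradients are taken at the anchor, the quantities $g^t,y^t,H^t,r_j^t$ and the runs are all deterministic. The only randomness lies in the registers.

For a run $I$ of block $i$, let $\Delta_I=\sum_{t\in I}g_i^t$, and let $\|\cdot\|_I$ be the norm $\|\cdot\|_t$ on that block, which is the same for all $t\in I$. Define

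$$Z=\sum_i\sum_{I}\|\Delta_I\|_I^2,\qquad Q=\sum_{j=1}^Jq_j\sum_{t\text{ odd}}\|r_j^t\|_t^2.$$

The lag of the anchor costs $Z$, and the second moment of the corrections is controlled by $Q$. Both can be as large as order $N\eta G^2T$. The key point is that the mean correction gains enough to pay for both.

**Lemma 4.1.** *For every $u\in\Omega$,*

$$\sum_t\langle g^t,y^t-u\rangle\le\frac{D^2}{2\eta}+\frac{\lambda\nu}2\ln T+GD\sqrt T+Z.$$

*Proof.* Consider a run $I$ of block $i$, and let $S$ be the sum of the earlier gradients in that block. The anchor during $I$ is $y_i(S)$. At this point, the objective of (2.2) with data $S+\Delta_I$ has gradient $\Delta_I$ and Hessian $H_i(S)^{-1}$. Lemma 3.2 gives $\|\Delta_I\|_I\le\ell G\sqrt{\eta N}\le\sqrt\lambda/2$. By Lemma 3.1(c),

$$\langle\Delta_I,y_i(S)\rangle\le V_i(S+\Delta_I)-V_i(S)+\|\Delta_I\|_I^2.$$

Summing over runs and blocks, and using $V_i(0)=0$, we obtain

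$$\sum_t\langle g^t,y^t\rangle\le\sum_iV_i\Big(\sum_tg_i^t\Big)+Z.$$

Evaluate the objectives on the right at $u+T^{-1/2}(o-u)$ and apply Lemma 3.1(b). □

Next we compute the mean correction.

**Lemma 4.2.** *For all $t$ and $j$, we have $\|r_j^t\|\le2G/q_j$. Moreover,*

$$Ew^t=4r_J^t+\frac1J\sum_{j=1}^Jr_j^t-5r_0^t. \tag{4.3}$$

*Proof.* If $\|r_j\|\le2G/q_j$ before an odd step, then $\|r_j\|\le2G/q_j-G$ after it. The following even step adds at most $G$. This proves the first claim.

Let $m_j^t$ be the expected total content of level $j$. The selection of registers is independent of their states, so each register is off with probability $1/2$ at all times. For odd $t$, therefore,

$$m_j^{t+1}=(1-q_j)m_j^t+q_jc_jr_{j-1}^t.$$

Since $q_{j-1}=2q_j$, the vector $c_j(r_j^t-r_{j-1}^t)$ obeys the same recursion. At an even step, both vectors have the refreshed block set to zero and are otherwise unchanged. Both start at zero, so $m_j^t=c_j(r_j^t-r_{j-1}^t)$. Summing over $j$ gives (4.3). □

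**Lemma 4.3.** *We have*

$$\sum_t\langle g^t,Ew^t\rangle_t\ge Z+\frac Q{2J}-25\eta G^2T.$$

*Proof.* In any inner product space, let $r^+=(1-p)r+g$ with $0\le p\le1/2$. Then

$$\begin{aligned}2\langle g,r\rangle&=\|r^+\|^2-\|r\|^2+(2p-p^2)\|r\|^2+2p\langle g,r\rangle-\|g\|^2\\&\ge\|r^+\|^2-\|r\|^2+p\|r\|^2-2\|g\|^2,\end{aligned}$$

where we used $2p\langle g,r\rangle\ge-p^2\|r\|^2-\|g\|^2$.

Fix a run $I$ of block $i$. The block $r_{j,i}$ is zero at the start of $I$. Let $\bar r_j$ be its value after the last update in $I$, before any reset. Apply the inequality above with $p=q_j$ at odd steps and $p=0$ at even steps. Summation gives

$$\|\bar r_j\|_I^2+q_j\sum_{t\in I\text{ odd}}\|r_{j,i}^t\|_I^2\le2\sum_{t\in I}\Big[\langle g_i^t,r_{j,i}^t\rangle_t+\|g_i^t\|_t^2\Big]. \tag{4.4}$$

Drop the first term, and sum over runs, blocks and $j=1,\dots,J$. Since $\|g^t\|_t^2\le\eta G^2$, we get

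$$\frac1J\sum_{j=1}^J\sum_t\langle g^t,r_j^t\rangle_t\ge\frac Q{2J}-\eta G^2T. \tag{4.5}$$

Next, $\Delta_I=\bar r_J+q_J\sum_{t\in I\text{ odd}}r_{J,i}^t$, and $q_J|I|\le1$ by Lemma 3.2. By the Cauchy–Schwarz inequality, $\|\Delta_I\|_I^2$ is at most twice the left side of (4.4) for $j=J$. Hence

$$4\sum_t\langle g^t,r_J^t\rangle_t\ge Z-4\eta G^2T. \tag{4.6}$$

Finally, $\|r_0^t\|\le4G$ gives $5\langle g^t,r_0^t\rangle_t\le20\eta G^2$. Combine this with (4.3), (4.5) and (4.6). □

It remains to control the size of the corrections and the effect of the truncation in Step 1.

**Lemma 4.4.** *We have*

$$\sum_tE\|w^t\|_t^2\le2100NJ\,(Q+8\eta G^2T), \tag{4.7}$$

*and, for all $i$ and $t$,*

$$E\|w_i^t-\hat w_i^t\|_t\le G\sqrt{\eta/N}. \tag{4.8}$$

*Proof.* Let $\mathcal S$ consist of the initial coins and all selections of registers. Condition on $\mathcal S$ and fix $t$. Call a register $\rho$ *active* if it was switched on at some step $s=s(\rho)<t$ and has stayed on since. Other registers have content zero.

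For an active register of level $j$, put $v^\rho=2c_jr_{j-1}^s/K_j$. Its content $\xi^\rho$ is $\mathrm{Smp}(v^\rho)$, with the blocks refreshed since step $s$ set to zero. On the remaining blocks, $H^t=H^s$. Given $\mathcal S$, the contents are independent.

By (2.3), the conditional mean of $\xi^\rho$ has $\|\cdot\|_t$-norm at most $\|v^\rho\|_s$, and its conditional second moment is at most $2N\|v^\rho\|_s^2$. There are at most $19N$ registers. Splitting into squared mean and variance gives

$$E\big[\|w^t\|_t^2\mid\mathcal S\big]\le21N\sum_{\rho\text{ active}}\|v^\rho\|_{s(\rho)}^2.$$

A register of level $j$ is switched on at a given odd step with probability $q_j/2$. It then stays active for at most $2/q_j$ steps in expectation. Using (4.2), we find

$$\sum_tE\|w^t\|_t^2\le21N\sum_{j=1}^J\frac{100}{K_j}\sum_{s\text{ odd}}\|r_{j-1}^s\|_s^2\le2100NJ\sum_{j=0}^{J-1}q_j\sum_{s\text{ odd}}\|r_j^s\|_s^2.$$

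The term $j=0$ of the last sum is at most $8\eta G^2T$. This proves (4.7).

For (4.8), put $b=20JG\sqrt{\eta N}$, so that $\sqrt\lambda=3\ell b$. Let $Y=\sum_\rho\|\xi_i^\rho\|_t$, which is at least $\|w_i^t\|_t$. By (2.3), Lemma 4.2 and (4.2), each summand of level $j$ is at most

$$\sqrt{\eta N}\cdot\frac{10}{K_j}\cdot\frac{2G}{q_{j-1}}\le b.$$

Lemma 3.2 gives $\|r_{j-1,i}^s\|\le\ell G\sqrt N$. So (2.3) also yields $E[Y\mid\mathcal S]\le10J\ell G\sqrt{\eta N}=\ell b/2$.

Conditional independence and the inequality $e^z\le1+2z$ on $[0,1]$ now give $Ee^{Y/b}\le e^\ell$. Since $ze^{-z}$ decreases for $z\ge1$,

$$E\|w_i^t-\hat w_i^t\|_t\le E\big[Y\mathbf 1_{\{Y>3\ell b\}}\big]\le3\ell b\,e^{-2\ell}=60\ell JNe^{-2\ell}\cdot G\sqrt{\eta/N}.$$

We have $J\le3N$, $N^2\le e^{\ell/2}$ and $\ell\ge8$. Therefore $60\ell JNe^{-2\ell}\le180\ell e^{-3\ell/2}\le1$. □

**Theorem 4.1.** *The M-BCG method with the parameters (4.1) satisfies*

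$$E[R(T)]\le9GD\sqrt T+GD\sqrt{\kappa\nu\ln(\kappa\nu)}+1050J^2NLD^2.$$

*In particular, if $\nu\le n$, then $E[R(T)]\le9GD\sqrt T+O(\Lambda\log^{5/2}(2n))$.*

*Proof.* We have $x^t-y^t=-H^t\hat w^t$ and $\|H^t\hat w^t\|^2\le\eta\|w^t\|_t^2$. For $u\in\Omega$, smoothness and convexity give

$$f^t(x^t)-f^t(u)\le\langle g^t,y^t-u\rangle-\langle g^t,w^t\rangle_t+\langle g^t,w^t-\hat w^t\rangle_t+\frac{L\eta}2\|w^t\|_t^2.$$

Take expectations and sum over $t$. Since $\sum_i\|g_i^t\|_t\le G\sqrt{\eta N}$, inequality (4.8) bounds the contribution of the third term by $\eta G^2T$. By (4.1) and (4.7), the fourth term contributes at most

$$\frac{Q+8\eta G^2T}{2J}\le\frac Q{2J}+2\eta G^2T.$$

Apply Lemmas 4.1 and 4.3 to the first two terms. Both $Z$ and $Q$ cancel, and we obtain

$$\begin{aligned}E[R(T)]&\le\frac{D^2}{2\eta}+\frac{\eta G^2}2(56T+\kappa\nu\ln T)+GD\sqrt T\\&\le GD\sqrt{56T+\kappa\nu\ln T}+1050J^2NLD^2+GD\sqrt T.\end{aligned}$$

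Now use $\kappa\nu\ln T\le\kappa\nu\ln(\kappa\nu)+T$ and $\sqrt{57}+1\le9$. The last claim follows from $\ell,J=O(\log(2N))$ and $N\le n$. □

The separable regularizer of [8] may be added, and it need not be smooth.

**Corollary 4.2.** *Let the losses be $f^t(x)+\tau\sum_i\psi_i(x_i)$, where $\tau\ge0$, each $\psi_i$ is convex and $G_i$-Lipschitz on $\Omega_i$, and $\sum_iG_i^2\le G^2$. Then some one-block method has expected regret*

$$O\big((1+\tau)(GD\sqrt T+\Lambda\log^{5/2}(2n))\big).$$

*Proof.* Whenever $G_i>0$, replace $\Omega_i$ by

$$\{(z,h_i):z\in\Omega_i,\ \psi_i(z)\le G_ih_i\le\max_{\Omega_i}\psi_i\}.$$

Use the losses $f^t(x)+\tau\sum_iG_ih_i$. The new dimension, diameter and gradient bound are at most $2n$, $\sqrt2D$ and $(1+\tau)G$, and $L$ is unchanged. The new loss is at least the original one, with equality when $G_ih_i=\psi_i(x_i)$ for all $i$ (constant $\psi_i$ may be ignored). Apply Theorem 4.1. □

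### 4.2 Lower bounds and the minimax regret

We now show that both parts of $\Lambda$ are necessary. The loss sequences below are random and independent of the method, so each bound also holds for some fixed sequence. Unused coordinates are fixed at zero.

**Lemma 4.5.** *For all $n\ge N\ge1$ and $T\ge1$, there is a set $\Omega$ on which every one-block method has, for some sequence of linear losses,*

$$E[R(T)]\ge\frac{GD}{12}\min\{\sqrt{Nn},\sqrt{NT},T\}.$$

*Proof.* Put $h=\min\{T,\lceil N/2\rceil\}$ and $m=\min\{\lfloor n/N\rfloor,\lfloor T/h\rfloor\}$. Let $\Omega_i=[-a,a]^m$ with $a=D/(2\sqrt{Nm})$. Use $m$ episodes of $h$ steps, followed by zero losses. In episode $k$, the loss is

$$\sigma_k\frac G{\sqrt N}\sum_ix_{i,k}.$$

The best fixed decision has loss $-Ga\sqrt Nh$ in each episode. The first decision of episode $k$ is independent of $\sigma_k$, and each update changes $\sum_ix_{i,k}$ by at most $2a$. So the expected loss of the method in this episode is at least

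$$-\frac{Ga}{\sqrt N}h(h-1)\ge-\frac12Ga\sqrt Nh.$$

Hence $E[R(T)]\ge GDh\sqrt m/4$. Either $h=T$, or $h\ge N/2$ and $h^2m\ge\min\{Nn/8,NT/4\}$. The claim follows in both cases. □

The next construction uses curvature to penalize any disagreement between the blocks.

**Lemma 4.6.** *Let $T\ge N\ge2$, $L>0$, and $\Omega=[-a,a]^N$ with $a=D/(2\sqrt N)$. For every one-block method, some loss sequence satisfying Assumption 3.2 gives*

$$E[R(T)]\ge\min\Big\{\frac{GD\sqrt{NT}}{54},\frac{NLD^2}{1296}\Big\}.$$

*Proof.* Let $v=(1,\dots,1)/\sqrt N$, $s(x)=\langle v,x\rangle$ and $\delta(x)=\|x-s(x)v\|$. Suppose that $x$ and $x'$ agree in at least $N/2$ coordinates. Restricting $x-x'$ to those coordinates gives

$$|s(x)-s(x')|\le\sqrt2\,(\delta(x)+\delta(x')). \tag{4.9}$$

For $0<b\le G/3$, define the Huber function

$$\varphi(x)=\max_{\|z\|\le\sqrt8\,b}\Big\{\langle z,x-s(x)v\rangle-\frac{\|z\|^2}{2L}\Big\}.$$

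It is convex, vanishes on multiples of $v$, and satisfies $\varphi(x)\ge\sqrt8\,b\,\delta(x)-4b^2/L$. Its gradient is $L$-Lipschitz, orthogonal to $v$, and of norm at most $\sqrt8\,b$.

Put $h=\lfloor N/2\rfloor$ and $m=\lfloor T/h\rfloor-1$. Then $h\ge N/3$ and $m\ge T/(3h)$. Divide the first $(m+1)h$ steps into episodes $0,\dots,m$ of length $h$. Let $f^t=\varphi+b\sigma_ks$ in episode $k\ge1$, and $f^t=\varphi$ at all other steps. The gradients have norm at most $3b\le G$.

If $t$ lies in episode $k\ge1$, then $x^{t-h}$ is independent of $\sigma_k$, and it agrees with $x^t$ in at least $N/2$ coordinates. By (4.9),

$$E[\sigma_ks(x^t)]\ge-\sqrt2\,E[\delta(x^t)+\delta(x^{t-h})].$$

Each $\delta(x^t)$ occurs in at most two of these inequalities. Consequently,

$$E\sum_tf^t(x^t)\ge\sum_tE\big[\varphi(x^t)-\sqrt8\,b\,\delta(x^t)\big]\ge-\frac{4b^2T}L.$$

The better of the two points $\pm Dv/2$ has expected total loss at most $-\frac12bDh\sqrt{m/2}\le-bD\sqrt{NT}/9$. Choose $b=\min\{G/3,\ LD\sqrt{N/T}/72\}$. Then $E[R(T)]\ge bD\sqrt{NT}/18$, as required. □

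Fix $N\le n$ and $D,G,L,T$. Define

$$R^*(T)=\sup_\Omega\ \inf_{\text{one-block methods}}\ \sup_{f^1,\dots,f^T}E[R(T)].$$

The first supremum ranges over partitions of the $n$ coordinates into $N$ blocks and over sets satisfying Assumption 3.1. The second ranges over losses satisfying Assumption 3.2. Define $R^*_{\rm det}(T)$ in the same way for deterministic methods.

**Theorem 4.3.** *Let $U=GD\min\{\sqrt{NT},T\}$. There are absolute constants $c,C>0$ such that, for all $n\ge N\ge1$, $T\ge1$, $D,G>0$ and $L\ge0$,*

$$c\min\{GD\sqrt T+\Lambda,\ U\}\le R^*(T)\le C\min\{GD\sqrt T+\Lambda\log^{5/2}(2n),\ U\},$$

$$cU\le R^*_{\rm det}(T)\le CU.$$

*Proof.* Every method has regret at most $GDT$. The greedy projection method with constant rate $\eta$ has regret at most $D^2/(2\eta)+\eta G^2T/2$ [19], and it moves by at most $\eta G$ per step. With $\eta=D/(G\sqrt{NT})$, Lemma 3.3 turns it into a deterministic one-block method with regret at most $2GD\sqrt{NT}$. Together with Theorem 4.1, this proves the upper bounds.

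The losses $G\sigma_tx$ on an interval of length $D$ give $R^*(T)\ge GD\sqrt{T/8}$. This proves both lower bounds when $N=1$, and Lemma 4.5 proves both when $T<N$. For $T\ge N\ge2$, the lower bound on $R^*$ follows by taking the largest of this bound and those of Lemmas 4.5 and 4.6.

Finally, let $T\ge N\ge2$, and consider a deterministic method for linear losses on the cube of Lemma 4.6. Run it on convex losses by feeding it the linear functions $\langle\nabla f^t(x^t),\cdot\rangle$. Lemma 4.6, applied with a sufficiently large Lipschitz constant, gives a sequence with regret at least $GD\sqrt{NT}/54$. Since the method is deterministic, the linear functions it receives form a fixed sequence. By convexity, its regret on them is at least as large. □

### 4.3 Regret of the extrapolated BCG method and exp-concave losses

We turn to Algorithm 1. Put

$$A_t=\beta I+\gamma\sum_{s\le t}g^s(g^s)^\top,\qquad \mathcal E=\sum_t\|g^t\|^2_{A_t^{-1}},\qquad d^t=y^{t+1}-y^t.$$

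**Lemma 4.7.** *Let Assumption 3.3 hold, and let $\beta\lambda\ge4N^2G^2$. Then, for every $u\in\Omega$,*

$$\sum_t\big[f^t(y^t)-f^t(u)\big]\le\frac{\beta D^2}2+\lambda\nu\ln T+GD+\mathcal E,\qquad\sum_t\|d^t\|^2\le\frac{4\mathcal E}\beta. \tag{4.10}$$

*Moreover, E-BCG is a one-block method, and $E\sum_t[f^t(x^t)-f^t(y^t)]\le2LN^2\mathcal E/\beta$.*

*Proof.* At $y^t$, the function $P_{t+1}$ has value $\min P_t$, gradient $g^t$ and Hessian $A_t+\lambda\nabla^2B(y^t)$. Let $e_t=\|g^t\|_{A_t^{-1}}$, so that $e_t\le G/\sqrt\beta\le\sqrt\lambda/(2N)$. Lemma 3.1(c) gives

$$\min P_{t+1}\ge\min P_t-e_t^2,\qquad\|d^t\|\le\frac{2e_t}{\sqrt\beta},\qquad\|d^t\|_{\nabla^2B(y^t)}\le\frac1N.$$

The third inequality and Lemma 3.1(a) show that $y^t+Nd^t\in\Omega$, so the decisions are feasible. The second inequality gives the second part of (4.10).

The first inequality and $\min P_1=0$ give $P_{T+1}\ge-\mathcal E$. By Assumption 3.3, for every interior point $z$,

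$$\sum_t\big[f^t(y^t)-f^t(z)\big]\le\frac\beta2\|z-o\|^2+\lambda B(z)+\mathcal E.$$

Taking $z=u+(o-u)/T$ proves the first part of (4.10).

Let $\zeta^t=x^t-y^t$. The block $\zeta_i^{t+1}$ equals $(N-1)d_i^t$ with probability $1/N$, and $\zeta_i^t-d_i^t$ otherwise. Since $d^t$ is deterministic, induction gives $E\zeta^t=0$ and

$$E\|\zeta^{t+1}\|^2=(1-1/N)E\|\zeta^t\|^2+(N-1)\|d^t\|^2.$$

Thus $\sum_tE\|\zeta^t\|^2\le N^2\sum_t\|d^t\|^2$. By smoothness, $Ef^t(x^t)\le f^t(y^t)+\frac L2E\|\zeta^t\|^2$, which completes the proof. □

With $\gamma=0$, $\beta=G\sqrt T/D$ and $\lambda=4N^2G^2/\beta$, this lemma already gives the leading term $\frac32GD\sqrt T$ for convex losses, with larger lower order terms than Theorem 4.1. For $\gamma>0$, random and deterministic rules differ even in their dependence on $T$.

**Theorem 4.4.** *(a) Let Assumption 3.3 hold with $\gamma>0$, and let $\nu\le n$. The E-BCG method with $\lambda=1/\gamma$ and $\beta=4N^2(L+\gamma G^2)$ satisfies*

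$$E[R(T)]\le\frac{3n}\gamma\ln(1+T)+2N^2(L+\gamma G^2)D^2+GD.$$

*(b) Under the same assumptions, and with all parameters except $T$ fixed, a deterministic one-block method has regret $O((T\log T)^{1/3})$.*

*(c) Let $N=2$, $\Omega=[-1,1]^2$ and $T\ge6$. Every deterministic one-block method has regret at least $T^{1/3}/50$ on some sequence of losses $\frac12(\langle a^t,x\rangle-b_t)^2$ with $\|a^t\|\le1/2$ and $|b_t|\le2$.*

The losses in (c) have residuals of size at most $3$, so they satisfy Assumption 3.3 with $\gamma=1/9$.

*Proof.* The standard determinant estimate [7] gives $\mathcal E\le(n/\gamma)\ln(1+\gamma G^2T/\beta)$. Part (a) then follows from Lemma 4.7.

For (b), apply Lemma 3.3 to the sequence $y^t$. By (4.10), copying adds at most $2GN\sqrt{T\mathcal E/\beta}$ to the regret. Take $\lambda=1/\gamma$ and $\beta=\max\{4\gamma N^2G^2,(T\ln(1+T))^{1/3}\}$.

For (c), let $s(x)=(x_1+x_2)/2$ and $\delta(x)=(x_1-x_2)/2$, and write $s_t,\delta_t$ for their values at $x^t$. Put $h=\lceil2T^{1/3}\rceil$, $\varepsilon=1/(8h)$ and $m=\lfloor T/h\rfloor$, so that $m\ge T^{2/3}/6$. Use $m$ episodes of length $h$, followed by zero losses. In episode $k$, define

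$$\langle a^t,x\rangle=\tfrac12\operatorname{sgn}(\delta_t)\,\delta(x)+\varepsilon\sigma_ks(x),\qquad f^t(x)=\tfrac12\big(1+\langle a^t,x-x^t\rangle\big)^2.$$

The stated bounds on $a^t$ and $b_t$ hold. Since the method is deterministic, each choice of signs defines a fixed loss sequence.

Let $u=(s^*,s^*)\in\Omega$, and put

$$z=\langle a^t,u-x^t\rangle=-|\delta_t|/2+\varepsilon\sigma_k(s^*-s_t).$$

Since $|\delta_t|\le1$ and $|s^*-s_t|\le2$,

$$f^t(x^t)-f^t(u)=-z-\frac{z^2}2\ge\frac{|\delta_t|}4+\varepsilon\sigma_k(s_t-s^*)-4\varepsilon^2.$$

Only one coordinate changes per step, so $|s_{t+1}-s_t|=|\delta_{t+1}-\delta_t|$. Let $\bar s_k$ be the first value of $s_t$ in episode $k$. Throughout that episode, $|s_t-\bar s_k|$ is at most twice the sum of the $|\delta_{t'}|$ over the episode. As $2\varepsilon h=1/4$, the terms $|\delta_t|/4$ pay for replacing $s_t$ by $\bar s_k$. Hence

$$R(T)\ge\frac18\sum_{k=1}^m\sigma_k(\bar s_k-s^*)-\frac T{16h^2}.$$

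Choose $s^*=-\operatorname{sgn}(\sum_k\sigma_k)$ and average over the signs. Since $\bar s_k$ is independent of $\sigma_k$, the average regret is at least

$$\frac18\sqrt{m/2}-\frac{T^{1/3}}{64}\ge\frac{T^{1/3}}{50}.\qquad\square$$

## 5 Conclusion

For smooth losses, changing one block per step is enough to match the order of the regret of the greedy projection method. The restriction costs only an additive term, of order $GD\sqrt{Nn}+NLD^2$ up to a logarithmic factor. Both smoothness and randomization are needed for this. In online linear regression, randomization also decides whether logarithmic regret is possible.

Two questions remain open. One is the exact logarithmic factor on $\Lambda$ in Theorem 4.3. The other is the minimax regret when $f^t$ may depend on the earlier decisions $x^1,\dots,x^{t-1}$, since our randomized upper bounds use the fact that the losses are fixed in advance.
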